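# Feedback Limits for Learning Codebooks over Time-Correlated Channels

Claude

*Autonomous unpublished manuscript*

**Abstract**—Online learning allows a transceiver to choose among $N$ codebooks without a statistical model of the channel, with regret $\tilde{\mathcal O}(\sqrt{NT})$ over $T$ rounds. This guarantee assumes that the receiver returns a codebook index to the transmitter in every round. In this paper, we allow only $B$ such messages in total, prove lower bounds on the regret, and construct protocols that match them up to logarithmic factors. For arbitrary noise, the minimax regret drops from $N^{1/3}T^{2/3}+T/B$ to $\sqrt{NT}+T/B$ at $B\approx N$. About $N+\sqrt{T/N}$ messages are therefore necessary and sufficient for the known guarantee. For time-correlated noise whose error rates have path length $V$, we also characterize the minimax regret above this threshold. It contains the term $\min\{NV/B,\sqrt{NT}\}$, so the full benefit of correlation costs about $\sqrt{NV}$ messages for codebooks of fixed size.

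**Index Terms**—Time-correlated channels, codebook selection, limited feedback, multi-armed bandit, minimax lower bounds.

## I. Introduction

Communication systems learned from data can operate over channels whose statistics are unknown. Their first guarantees were generalization bounds for independent and identically distributed noise [1]. Wu, Li, Xu, Sun and Liu [2] removed this assumption by treating codebook selection over time-correlated additive noise as a multi-armed bandit problem. Their algorithm brings the average symbol error rate within $\tilde{\mathcal O}(\sqrt{N/T})$ of that of the best codebook, and does better when the noise varies slowly. They leave lower bounds to future work.

However, this problem differs from an ordinary bandit: the receiver observes the losses, while the transmitter pulls the arms. In [2], a reliable feedback link joins the two, and its cost is reduced by sending one index per round in place of a whole codebook. Feedback is scarce in wireless systems [3]. We therefore ask how far these $T$ messages can be reduced, and how much of the gain from correlation survives.

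In this paper, we study the minimax regret under a budget of $B$ messages. Our contributions are as follows.

- We show that $\tilde\Theta(N+\sqrt{T/N})$ messages are necessary and sufficient for the worst-case rate of [2]. With somewhat fewer than $N$ messages, the regret is $\Omega(N^{1/3}T^{2/3})$.
- We prove lower bounds that depend jointly on the budget and on the time correlation. All of them are realized by additive noise channels with nearest neighbor decoding.
- We give a matching protocol. Its exploration distribution changes only $\tilde{\mathcal O}(N)$ times, however the channel behaves.

Section II reviews related work and Section III formulates the problem. Sections IV and V present the lower bounds and the protocol, and Section VI concludes. Proofs are in the appendix.

## II. Related Works

We first review bandits with unlimited feedback. The worst-case regret is $\tilde\Theta(\sqrt{NT})$ [4]. Wei and Luo [5] proved the path-length bound on which [2] relies. Bubeck *et al.* [6] improved it to the optimal $\tilde{\mathcal O}(N+\sqrt{NV})$, and Zhang [7] obtained a second-order version. These algorithms revise their sampling distribution in every round.

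The closest results restrict how often the learner may act on its observations. Altschuler and Talwar [8], building on [9], show that $B$ switches of arm give bandit regret $\tilde\Theta(T\sqrt{N/B})$. With full information, they obtain $\tilde\Theta(\sqrt T+T/B)$. Esfandiari *et al.* [10] show that $B$ predetermined batches give regret $\tilde\Theta(\sqrt{NT}+T/\sqrt B)$, and prove a lower bound $\Omega(T/B)$ for adaptive batches. To reach $\sqrt{NT}$, these bandit algorithms need about $T$ indices, or about $T/N$ complete batch descriptions. Our model allows more: the transmitter may switch without being told to, and the receiver may speak at any time.

Communication limits have also been studied for stochastic bandits, both on the link to the agents [11] and on the link that reports rewards [12]. A jump to $T^{2/3}$ regret is known when a streaming learner cannot store all arms [13].

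We borrow several ideas. Repeating random losses over blocks is the lower bound method of [8]. Our sampler modifies the shrinking dartboard [14]. Sampling discarded arms at decreasing rates appears in [15], and arm-dependent scales appear in [16]. Cancelling estimation variance by a bias toward a recently good arm is due to [6]. The new step is to make the demotion of codebooks irreversible within an epoch, and to pay for restarts with the gain from demoted codebooks that recover.

## III. Problem Formulation

### A. Notation Conventions

We write $[n]=\{1,\dots,n\}$, $[x]_+=\max\{x,0\}$ and $\mathrm{TV}(p,p')=\frac12\|p-p'\|_1$. We set $\Lambda=\lceil\log_2T\rceil$. The symbols $\mathcal O$ and $\Omega$ hide universal constants, and a tilde also hides powers of $\Lambda$. The constant $c_0$ is universal and sufficiently large.

### B. Time-correlated Additive Noise Channels

The channel is $Y_t=X_t+Z_t$ in $\mathbb R^d$. Both ends know $N$ codebooks $C_i=\{\mathbf x_i^j\}_{j\in[M]}$. As in [2], the loss $\ell_{t,i}$ is the fraction of $j\in[M]$ for which nearest neighbor decoding of $\mathbf x_i^j+Z_t$ in $C_i$ fails. The noise sequence is arbitrary, but does not react to the transceiver.

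We measure time correlation by a known bound on the path length:
$$\sum_{t=1}^T\|\ell_t-\ell_{t-1}\|_\infty\le V,\qquad \ell_0=0. \tag{1}$$
Noise that is constant over coherence intervals of $L$ rounds satisfies (1) with $V=\lceil T/L\rceil$. The choice $V=T$ imposes no restriction. Throughout, $M\ge2$, $2\le N\le T$ and $2\le V\le T$.

### C. Online Optimization Procedure

The two ends share a random seed, which without loss of generality contains all their randomness. Round $t$ has three steps.

1. The receiver may send messages, each consisting of an index in $[N]$ and three tag bits.
2. The transmitter chooses $i_t$ from the seed, the messages received so far, and their arrival times.
3. The receiver observes $\ell_{t,i_t}$ only, as in the bandit formulation of [2].

At most $B\ge1$ messages may be sent in any run. The regret is
$$\mathrm{Reg}_T=\sum_{t=1}^T\ell_{t,i_t}-\min_{i\in[N]}\sum_{t=1}^T\ell_{t,i},$$
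so $\mathrm{Reg}_T/T$ is the excess average symbol error rate. We study
$$R(V,B)=\sup_{d,\,C_1,\dots,C_N}\ \inf_{\text{protocol}}\ \sup_{\text{noise obeying (1)}}\mathbb E[\mathrm{Reg}_T].$$

## IV. Limits of Learning Codebook via Limited Feedback

### A. Preliminaries

Our results involve the quantities
$$\Phi=N+\sqrt{NV}+\min\Big\{\frac{NV}{B},\sqrt{NT}\Big\},\qquad \Psi=\frac TB\min\Big\{1,\frac V{B^2}\Big\}.$$
The lower bounds use $d=N$, with each codebook on its own coordinate, as with $N$ orthogonal sub-bands. In these examples, the output in the sub-band being used carries the same information as the error rate. The bounds thus also hold for a receiver that observes that output.

### B. Lower Bounds

**Theorem 1.** *Suppose that $B\ge N$ or $V\ge2N$. Then $R(V,B)=\Omega(\Phi)$. If also $145B^2\le MV$, then $R(V,B)=\Omega(\Phi+\Psi)$.*

**Remark 1.** The terms $N+\sqrt{NV}$ are the known cost of bandit feedback [6], and the others are due to the link. The term $N$ arises even for constant noise, for which the first inequality of [2, Theorem 2], as printed, would give $\tilde{\mathcal O}(\sqrt N)$. The bound quoted there from [5] carries a further factor $\sqrt N$ in the original. The final rate $\tilde{\mathcal O}(\sqrt{N/T})$ of [2] remains valid.

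With fewer messages than codebooks, the transmitter cannot be told which codebooks are worth exploring. This creates a different obstacle.

**Theorem 2.** *Suppose that $B\le N/(c_0\Lambda)$.*

*(a) If $M\ge3$, then $R(V,B)=\Omega(\sqrt{NT})$, even for $V=2$.*

*(b) If $V\ge\min\{c_0B^2,T\}$, then*
$$R(V,B)=\tilde\Theta\Big(\min\big\{\sqrt{NT}\,V^{1/4},\,N^{1/3}T^{2/3}\big\}+\frac TB\Big).$$

**Remark 2.** The noise in part (a) changes only twice. With this little feedback, it is at least as hard as arbitrary noise with unlimited feedback.

## V. Learning Codebook via Monotone Exploration

### A. Preliminaries

The receiver follows slowly moving distributions by means of the following *lazy sampler*.

**Lemma 1.** *There is an online sampler with the following property. For any fixed distributions $p_1,p_2,\dots$ with $\sum_s\mathrm{TV}(p_s,p_{s+1})\le\Delta$, it outputs $a_s\sim p_s$. With probability at least $1-2/T$, its output changes at most $4\Delta+2\ln T$ times.*

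Let $K=1600\Lambda^2$. We cut time into $n=\lfloor T/(2K)\rfloor$ frames, each with two halves of $K$ rounds. Leftover rounds use any codebook.

Frames are grouped into epochs. An epoch has a scale $\rho$, and we put $r=16\Lambda\rho$. Codebook $i$ has a *lag* $D_i$ and a *level* $j_i\in\{0,\dots,\Lambda\}$, both reset to zero when an epoch starts. It is *active* if $j_i=0$ and *demoted* otherwise.

For demoted codebooks, set
$$w_i=\exp\Big(1-\frac{D_i}{2^{j_i}r}\Big),\qquad p_i=2^{-j_i}w_i,\qquad q_i=\frac{2^{-j_i}}N.$$
Let $W$ and $P$ be the sums of $w_i$ and $p_i$ over demoted codebooks. Let $\pi$ be the distribution supported on active codebooks with $\pi_i\propto e^{-D_i/\rho}$. Active codebooks receive $p_i=(1-P)\pi_i$ and share the remaining mass of $q$ equally.

The distribution $p$ is used for exploitation and $q$ for exploration. Since $q$ depends only on the levels, the transmitter can sample from it unaided.

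### B. Protocol with Irreversible Demotions

The parameters are $\alpha,\gamma\in(0,\frac14]$, $\alpha'\in\{0,\alpha\}$ and $h>0$. Define
$$\phi(g)=\alpha'g+\gamma\,\mathrm{sgn}(g)\min\{1,|g|/h\},\qquad g\in[-1,1].$$

**Algorithm 1.** Start an epoch with $\rho=4KN/\alpha$. In each frame:

1. The receiver updates $a\sim p$ and $b\sim q$ with two independent lazy samplers, and reports new values.
2. Both ends draw from the seed, independently, $I\sim q$, $I'\sim q$ and a uniform cyclic shift. The shift assigns roles $1,\dots,K$ to the rounds of each half. Roles 1, 2 and 3 use $I$, $I'$ and $b$. Roles $5,\dots,K$ use $a$. In the first half, role 4 uses $a$ or $b$ according to a fair coin from the seed.
3. After the first half, let $g$ be the loss of role 3 minus that of role 5. A third independent lazy sampler sets a flag to 1 with probability $\frac12+\phi(g)$, and new values are reported. In the second half, role 4 uses $a$ if the flag is 1, and $b$ otherwise.
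4. After the frame, let $y$ be the average loss of role 1 minus that of role 2. Put
$$z=\frac y{q_I},\qquad \mu=-\rho\ln\big(1-\pi_I+\pi_Ie^{-z/\rho}\big),\qquad \delta_i=z\mathbf 1\{i=I\}-\mu,$$
and add $\delta_i$ to every $D_i$.
5. For each $i$ with $j_i<\Lambda$ and $D_i\ge8\Lambda2^{j_i}r$, increase $j_i$ by one and report this demotion.
6. If now $W\ge1$, or if the sum of $\gamma p_I|z|$ over the frames of this epoch is at least $Kr$, announce a new epoch with scale $2\rho$.

The receiver falls silent if its budget is exhausted.

**Theorem 3.** *If $B\ge c_0N\Lambda^4$, then Algorithm 1 with suitable parameters satisfies*
$$\mathbb E[\mathrm{Reg}_T]=\mathcal O\big(\Lambda^6(\Phi+\Psi)\big)$$
*for all codebooks and all noise obeying (1). If also $B^2\ge c_0\Lambda^4MV$, the bound improves to $\mathcal O(\Lambda^6\Phi)$.*

**Remark 3.** For these budgets, Theorems 1 and 3 match up to logarithmic factors, except in a polylogarithmic window around $B=\sqrt{MV}$ where the term $\Psi$ disappears.

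**Corollary 1.** *Fix $\varepsilon>0$.*

*(a) For arbitrary noise,*
$$R(T,B)=\begin{cases}\tilde\Theta(N^{1/3}T^{2/3}+T/B),&B\le N/(c_0\Lambda),\\[2pt] \tilde\Theta(\sqrt{NT}+T/B),&B\ge c_0N\Lambda^4.\end{cases}$$
*If $T\ge N^{1+\varepsilon}$, the budget needed for regret $\tilde{\mathcal O}(\sqrt{NT})$ is $\tilde\Theta(N+\sqrt{T/N})$.*

*(b) If $M$ is fixed and $2N\le V\le T^{1-\varepsilon}$, the budget needed for regret $\tilde{\mathcal O}(\sqrt{NV})$ is $\tilde\Theta(\sqrt{NV})$.*

**Remark 4.** For $T=N^3$, about $T^{1/3}$ messages replace the $T$ messages of [2]. Matching the unlimited-feedback rate on a mildly correlated channel can take almost $N$ times as many messages as matching it on an arbitrary channel.

### C. Case study: 2-ary codebooks

Take $M=N=2$ and $V=\sqrt T$. For $B\le T^{1/4}/9$, Theorem 1 gives regret $\Omega(T^{3/4})$. For $B=\tilde{\mathcal O}(T^{1/4})$, Theorem 3 gives regret $\tilde{\mathcal O}(T^{1/4})$. A polylogarithmic increase in feedback thus reduces the regret by a factor of about $\sqrt T$.

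## VI. Conclusion

We have quantified the feedback needed to learn codebooks over time-correlated channels, and found a threshold at about one message per codebook. Below this threshold, the minimax order for $V\ll B^2$ remains open. Our protocol needs a known bound $V$, our lower bounds use dimension $N$, and we have not optimized constants or logarithmic factors. Removing these restrictions is left to future work.

## Appendix

### A. Proof of Theorem 1

**Lemma 2.** *Under any power constraint, there are $N$ codebooks in $\mathbb R^N$ for which every vector in $\{0,\frac1M,\dots,\frac{M-1}M\}^N$ is the loss vector of some noise value.*

*Proof.* Take $\mathbf x_i^j=\kappa j^2\mathbf e_i$ with $\kappa>0$ small. Noise outside coordinate $i$ does not affect decoding in $C_i$. Let coordinate $i$ of the noise be $\kappa(k+1)$, where $0\le k<M$. Codeword $M$ is decoded correctly. Codeword $j<M$ fails exactly when $k+1>j+\frac12$, that is, when $j\le k$. ∎

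We may therefore specify losses directly. It suffices to give random loss sequences that always obey (1).

**Lemma 3.** *Consider disjoint blocks of $L$ consecutive rounds. Let $\ell_t,\bar\ell_t\in[0,\xi]^N$ be random and equal outside the blocks. Suppose that within each block, $\ell_t-\bar\ell_t$ has mean zero given the seed and the losses before that block. Then*
$$\mathbb E\sum_t\ell_{t,i_t}\ge\mathbb E\sum_t\bar\ell_{t,i_t}-2\xi(L-1)B.$$

*Proof.* Define the *planned* index $\tilde i_t$ as the one that would be used if no message arrived after the first transmission of the block. It depends only on the seed and on losses before the block. Hence $\ell_{t,\tilde i_t}-\bar\ell_{t,\tilde i_t}$ has mean zero. Planned and actual indices differ in at most $(L-1)B$ rounds, and each such round changes this difference by at most $2\xi$. ∎

*The term $N$.* Let $\xi=1-1/M\ge\frac12$. Give a uniformly random codebook constant loss $0$, and all others constant loss $\xi$. Until that codebook is used, the run agrees with the run in which all losses equal $\xi$. Since $T\ge N$, the expected regret is at least $\xi(N-1)/2$. If $V<2N$ and $B\ge N$, this is already $\Omega(\Phi)$.

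*The other terms of $\Phi$.* Let $V\ge2N$ and $m=\lfloor V/2\rfloor$, and keep the same $\xi$. Use $m$ blocks of length $L\le T/m$, followed by zero losses. Put $T'=mL$ and $\epsilon=\frac18\sqrt{N/T'}$.

Under $\mathbb P_0$, each codebook in each block independently has loss $\xi\cdot\mathrm{Ber}(\frac12)$, held throughout the block. Under $\mathbb P_i$, codebook $i$ has parameter $\frac12-\epsilon$ instead. The path length is at most $m+1\le V$.

We follow [4]. Let $n_i$ count the uses of $i$ in the first $T'$ rounds. By the chain rule, the relative entropy between the observations under $\mathbb P_0$ and $\mathbb P_i$ is at most $4\epsilon^2\mathbb E_0n_i$. Pinsker's and Jensen's inequalities give
$$\frac1N\sum_i\mathbb E_in_i\le\frac{T'}N+T'\epsilon\sqrt{\frac{2T'}N}\le\frac{3T'}4.$$
By Lemma 3,
$$R(V,B)\ge\xi\Big(\frac{\sqrt{NmL}}{32}-2(L-1)B\Big).$$
The choice $L=1$ gives $\Omega(\sqrt{NV})$.

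Next take $L=\lfloor\min\{T/m,\,Nm/(128B)^2\}\rfloor$. If $L\ge1$, the bound is at least $\xi\sqrt{NmL}/64=\Omega(\min\{\sqrt{NT},NV/B\})$. If $L=0$, then $NV/B=\mathcal O(\sqrt{NV})$, which is already covered.

*The term $\Psi$.* Let $m=144B^2$. If $m>T$, then $\Psi\le TV/B^3=\mathcal O(\sqrt V)$, which is covered. Otherwise let $L=\lfloor T/m\rfloor$, and let $\xi<1$ be the largest multiple of $1/M$ not exceeding $V/(145B^2)$. The hypothesis gives $\xi\ge\frac12\min\{1,V/(145B^2)\}$.

In each of $m$ blocks, a fair coin gives loss $\xi$ either to codebook 1 or to all other codebooks. All remaining losses are zero. The path length is at most $\xi(m+1)\le V$.

A sum of $m$ random signs has expected absolute value at least $\sqrt{m/3}\ge6B$. The best codebook therefore has expected loss at most $\xi L(m/2-3B)$. By Lemma 3, the protocol has expected loss at least $\xi L(m/2-2B)$. Thus
$$R(V,B)\ge\xi LB\ge\frac{\xi T}{288B}=\Omega(\Psi). \tag{2}$$
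This proves Theorem 1. ∎

### B. Proof of Theorem 2

Declare codebook 1 *good*. Declare each of the other $N'=N-1$ codebooks *good* or *bad* by an independent fair coin. Sums in the next lemma run over these $N'$ codebooks.

**Lemma 4.** *Let $B\le N/(c_0\Lambda)$. Let $x_i\in[0,1]$ be functions of the timed messages and of randomness independent of these coins. Then*
$$\text{(i)}\quad\mathbb E\sum_{i\text{ bad}}x_i\ge\frac{N'}8\qquad\text{or}\qquad\text{(ii)}\quad\mathbb E\sum_{i\text{ good}}(1-x_i)\ge\frac{N'}4.$$

*Proof.* Given the independent randomness, the vector $x$ takes at most $(8NT+1)^B\le T^{6B}$ values. Let $\sigma_i=1$ for good $i$ and $\sigma_i=-1$ for bad $i$. The sub-Gaussian maximal inequality gives
$$\mathbb E\sum_i\sigma_ix_i\le\sqrt{12N'B\ln T}\le N'/8.$$
If (i) fails, then $\mathbb E\sum_{\text{good}}x_i\le N'/4$. The expected number of good codebooks in the sum is $N'/2$, so (ii) holds. ∎

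*Part (a).* Let $\xi=\lfloor(M-1)/2\rfloor/M\ge\frac14$. Give good codebooks constant loss $\xi$ and bad ones constant loss $2\xi$. Form $\lfloor T/L\rfloor$ blocks of length $L=\lfloor\sqrt{NT}\rfloor$, and let $x_i$ be the fraction of blocks in which $i$ is used.

In case (i), the expected regret is at least $\xi\lfloor T/L\rfloor N'/8=\Omega(\sqrt{NT})$.

In case (ii), there are an index $i$ and a block such that, with probability at least $\frac14$, codebook $i$ is good and unused in that block. Whenever $i$ is good, lower its loss in that block to $0$. On the event just described, the run is unchanged and the regret is at least $\xi L$. The regret is never negative, since one codebook is best in every round. The path length is at most $4\xi\le2$. This proves (a).

*Part (b), lower bound.* Let $Q$ denote the minimum in the statement. If $144B^2\le T$, then (2) applies and gives $\Omega(T/B)$. Otherwise $T/B=\mathcal O(Q)$. It remains to prove $R(V,B)=\Omega(Q)$.

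The hypotheses make $V$ larger than any prescribed constant when $c_0$ is large. Let $\xi=1-1/M$ and $m=\lfloor V/4\rfloor$, and form $\nu=\lfloor T/L\rfloor$ blocks of length $L$. Each block is *live* independently with probability $\lambda$, until $m$ live blocks have occurred. The parameters are as follows.

| Case | $L$ | $\lambda$ | $k$ |
|---|---|---|---|
| Sparse: $V\le(T/N)^{2/3}$ | $\lfloor\sqrt{NT}/V^{1/4}\rfloor$ | $2m/\nu$ | $\lfloor m/2\rfloor$ |
| Dense: $V>(T/N)^{2/3}$ | $\lfloor T/V\rfloor$ | $1$ | $\lceil(T/N)^{2/3}/32\rceil$ |

In both cases $\nu\ge4m$ and $k\le m/2$. By Chebyshev's inequality, there are exactly $m$ live blocks with probability at least $\frac78$. Moreover,
$$\frac{mL}{\sqrt k}=\Omega(Q),\qquad (L-1)B\le\frac Q{\sqrt{c_0}}. \tag{3}$$
For the second bound, either $V=T$ and $L=1$, or $B\le\sqrt{V/c_0}$ and $L\sqrt V\le Q$.

Bad codebooks always have loss $\xi$. Good codebooks have loss $0$ outside live blocks. In each live block they have independent losses $\xi\cdot\mathrm{Ber}(\frac12)$, held throughout the block. The path length is at most $2m+1\le V$. Apply Lemma 4 with $x_i$ the indicator that $i$ is used in more than $k$ live blocks.

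*Case (i).* Let $Y$ count the pairs of a bad codebook and a block in which it is used. Let $Y_{\rm live}$ count those with a live block, so that $\mathbb EY_{\rm live}\ge N'k/8$. In the dense case, this gives $\mathbb EY=\Omega(Q)$.

In the sparse case, define $\tilde Y$ and $\tilde Y_{\rm live}$ in the same way from the planned indices. They differ from $Y$ and $Y_{\rm live}$ by at most $N'B$. Given the past, a block is live with probability at most $\lambda$, so $\mathbb E\tilde Y_{\rm live}\le\lambda\mathbb E\tilde Y$. Hence
$$\mathbb EY\ge N'(k/8-2B)/\lambda=\Omega(N\nu)=\Omega(Q).$$
In every round, the mean loss of a bad codebook exceeds that of codebook 1 by at least $\xi/2$. Lemma 3 and (3) now give regret $\Omega(Q)$.

*Case (ii).* For some $i$, conditionally on $i$ being good, $x_i=0$ with probability at least $\frac12$. Keep this conditioning, and lower the Bernoulli parameter of $i$ by $\epsilon=1/(32\sqrt k)$.

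Generate the losses of $i$ in the live blocks where it is used from one independent stream. The event $x_i=0$ depends on that stream only through its first $k$ entries. By Pinsker's inequality, its probability changes by at most $\sqrt{2k\epsilon^2}\le\frac1{16}$.

So with probability at least $\frac14$, codebook $i$ is unused in at least $m/2$ live blocks. It has the smallest mean loss in every round, by a margin of $\xi\epsilon$ in live blocks. By Lemma 3 and (3), the expected regret is at least
$$\xi\big(\epsilon mL/8-2(L-1)B\big)=\Omega(Q).$$

*Part (b), upper bound.* We may assume $B\ge8\Lambda$, since otherwise $T=\tilde{\mathcal O}(T/B)$. Use blocks of length $\tau=\lfloor NT/Q\rfloor\ge N$. In block $s$, probe all $N$ codebooks in cyclically consecutive rounds, starting at a uniform offset from the seed. The resulting vector $\hat f_s$ is an unbiased estimate of the average loss vector of the block.

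In the other rounds, use a lazy sample from
$$p_s\propto\exp\Big(-\frac1\rho\Big(\hat f_{s-1}+\sum_{u<s}\hat f_u\Big)\Big),\qquad\hat f_0=0.$$
The optimistic exponential weights bound [17, Proposition 7] states that, for every $i$,
$$\sum_s\big(\langle p_s,\hat f_s\rangle-\hat f_{s,i}\big)\le\rho\ln N+\frac1\rho\sum_s\|\hat f_s-\hat f_{s-1}\|_\infty^2.$$
The last sum is at most $\min\{T/\tau,2V\}$. Also $p_{s+1}\ge e^{-3/\rho}p_s$, so $\mathrm{TV}(p_s,p_{s+1})\le3/\rho$.

Choose $\rho=\sqrt{\min\{T/\tau,V\}}+24T/(\tau B)$. By Lemma 1, applied conditionally on the offsets, the budget suffices with probability at least $1-2/T$. The expected regret is at most
$$NT/\tau+\tau+\mathcal O(\tau\rho\Lambda)+2=\tilde{\mathcal O}(Q+T/B).$$
This proves Theorem 2. ∎

### C. Proof of Lemma 1

To move from $p$ to $p'$ with $\theta=\mathrm{TV}(p,p')>0$, use two steps. First, with probability $\theta/(1+\theta)$, redraw the index from $[p'-p]_+/\theta$. Its law is now $\max\{p,p'\}/(1+\theta)$. Second, keep the current index $i$ with probability $p'_i/\max\{p_i,p'_i\}$, and otherwise redraw it from $p'$.

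The second redraw has probability $\theta/(1+\theta)$, and the final index has law $p'$ whether or not it occurs. By induction, the indicators of second redraws are mutually independent. So are those of first redraws. Each of the two counts $S$ thus satisfies $\mathbb Ee^S\le e^{2\Delta}$, and exceeds $2\Delta+\ln T$ with probability at most $1/T$. ∎

### D. Proof of Theorem 3

Fix the losses and a best codebook $i^*$. We analyze the protocol without its budget cap until Step 6. A superscript $+$ denotes a value just after line 4.

**Step 1: Invariants.** At the start of each frame $W<1$, so $P\le\frac12$ and $\pi_i\le2p_i$. Also $q_i\ge2^{-j_i}/N$ for every $i$, so $|z|\le2^{j_I}N\le2^{j_I}\rho$.

If $I$ is demoted, then $\mu=0$. If $I$ is active, then
$$\mu=\int_0^z\frac{\pi_I\,dx}{\pi_I+(1-\pi_I)e^{x/\rho}}.$$
The integrand is at most $1$ and lies within a factor $e^{|x|/\rho}$ of $\pi_I$. In both cases $\mu$ lies between $0$ and $z$, and
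$$|\mu|\le2\pi_I|z|,\qquad|\pi_I^+-\pi_I|\le\frac{2\pi_I|z|}\rho,\qquad|\delta_i|\le2^{j_i}N\le 2^{j_i}\rho. \tag{4}$$

By the definition of $\mu$, line 4 preserves $\sum_{i\text{ active}}e^{-D_i/\rho}$. This sum starts at $N$, and each departing codebook removes less than $1$. Some codebook therefore stays active, and active codebooks satisfy $D_i^+\ge-\rho\ln N$. A demoted codebook has $w_i<1$, hence $D_i>2^{j_i}r$ and $D_i^+\ge0$. Consequently,
$$D_i^+\ge-\Lambda\rho\quad\text{for all }i. \tag{5}$$
Finally, (4), line 5 and induction show that $D_i<8\Lambda2^{j_i}r$ at the start of every frame with $j_i<\Lambda$.

**Step 2: Cost of exploitation.** We have
$$\langle p,\delta\rangle=(1-P)(\pi_Iz-\mu)+\sum_{i\text{ demoted}}p_i\delta_i.$$
We use $\ln(1+x)\le x$, and $e^{-x}\le1-x+x^2$ for $|x|\le1$. The first term is at most $p_Iz^2/\rho$ if $I$ is active, and is zero otherwise. For demoted $i$,
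$$p_i\delta_i\le r(w_i-w_i^+)+\frac{p_i\delta_i^2}{2^{j_i}r}.$$
If $I$ is demoted, the quadratic terms sum to $p_Iz^2/(2^{j_I}r)$. If $I$ is active, they sum to at most $P\mu^2/(2r)\le p_Iz^2/r$. Since $1/q_I\le2^{j_I}N$, both cases give
$$\langle p,\delta\rangle\le r(W-W^+)+\frac{2N}\rho\,\frac{p_I}{q_I}\,y^2.$$
A demotion increases $W$ by at most $e^{1-4\Lambda}$. The total increase in an epoch is at most $N\Lambda e^{1-4\Lambda}\le\frac1{10}$, because $N\le2^\Lambda$. Summing over an epoch,
$$\sum\langle p,\delta\rangle\le r\Big(\frac1{10}-W_{\rm end}\Big)+\frac{2N}\rho\sum\frac{p_I}{q_I}y^2, \tag{6}$$
where $W_{\rm end}$ is the last value of $W$ tested in line 6.

**Step 3: Cost of exploration.** While $i$ is active, $q_i$ does not decrease. Let $\bar q_i$ be its value in the last frame of the epoch in which $i$ is active. Summation by parts and (5) bound the sum of $q_i\delta_i$ over its active frames by
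$$\bar q_i(8\Lambda r+\rho+\Lambda\rho)\le9\Lambda r\,\bar q_i.$$
Order the codebooks by their last active frame, latest first. The $k$th has $\bar q_i\le1/k$, so $\sum_i\bar q_i\le1+\ln N\le2\Lambda$.

At a level $1\le j<\Lambda$, the lag starts nonnegative and ends below $9\Lambda2^jr$. Each codebook thus contributes at most $9\Lambda r/N$ at that level. Over an epoch,
$$\sum\langle q,\delta\rangle\le27\Lambda^2r+\sum\zeta,\qquad\zeta:=\sum_{i:\,j_i=\Lambda}q_i\delta_i. \tag{7}$$
By (4), the conditional mean of $|\delta_i|$ is at most $3$. Level $\Lambda$ has total $q$-mass at most $1/T$, so $\mathbb E\zeta\le3/T$.

**Step 4: Paying for restarts.** For each frame, define
$$X=(2K-7)\langle p,\delta\rangle+7\langle q,\delta\rangle-2K\delta_{i^*}.$$
Our constants satisfy $2K\Lambda\rho+Kr/5+189\Lambda^2r\le Kr/2$ and $4KN/\rho\le\alpha$. By (5)–(7), over an epoch,
$$\sum X\le\frac{Kr}2-KrW_{\rm end}+\alpha\sum\frac{p_I}{q_I}y^2+7\sum\zeta.$$
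The leading term for the next epoch is $Kr$. If the present epoch ends with $W\ge1$, that term is cancelled by $-KrW_{\rm end}$. Otherwise, line 6 bounds it by the sum of $\gamma p_I|z|$ over the present epoch. Only the leading term of the first epoch remains unpaid. With $F(x)=\alpha x^2+\gamma|x|$, summing over all frames gives
$$\mathbb E\sum X\le\frac{32K^2\Lambda N}\alpha+\mathbb E\sum\frac{p_I}{q_I}F(y)+1. \tag{8}$$

**Step 5: The actual regret.** The distributions $p$ and $q$ depend only on earlier shifts and earlier draws of $I$ and $I'$. They never depend on the lazy samplers. We may therefore condition on all shifts and all these draws, and apply Lemma 1 to $a$ and $b$. It follows that, given $p$ and $q$, the current shift, $a$ and $b$ are independent, with $a\sim p$ and $b\sim q$. After conditioning also on the sequences of $a$ and $b$, Lemma 1 applies to the flag.

Let $f$ be the average loss vector of a frame, and let $v$ be the frame's share of the sum in (1). The conditional mean of $z\mathbf 1\{I=i\}$ is $f_i-\langle q,f\rangle$. The coefficients in $X$ sum to zero, so $\mu$ cancels and
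$$\mathbb EX=\mathbb E\big[(2K-7)\langle p,f\rangle+7\langle q,f\rangle\big]-2Kf_{i^*}.$$
This would be the expected regret of the frame if the flag were unbiased. The actual expected regret is $\mathbb EX-\mathbb E[\phi(g)g']$, where $g'=\ell_{t,b}-\ell_{t,a}$ in the second round $t$ with role 4. Here $|g'-g|\le2v$ and $|\phi|\le\alpha+\gamma$.

Weighting by $p_I/q_I$ turns the law of $(I,I')$ into that of $(a,b)$. When $(I,I')=(a,b)$, we have $|y+g|\le2v$. Since $F$ is even and $(2\alpha+\gamma)$-Lipschitz on $[-1,1]$,
$$\mathbb E\Big[\frac{p_I}{q_I}F(y)\Big]\le\mathbb EF(g)+2(2\alpha+\gamma)v.$$
Furthermore,
$$F(g)-g\phi(g)=(\alpha-\alpha')g^2+\gamma|g|\big[1-|g|/h\big]_+.$$
The last term is at most $\gamma\min\{1,h\}$. It vanishes if $h\le1/M$, because $g$ is a multiple of $1/M$. Combining these facts with (8), and adding the leftover rounds,
$$\mathbb E[\mathrm{Reg}_T]\le\frac{32K^2\Lambda N}\alpha+(6\alpha+4\gamma)V+(\alpha-\alpha')n+\gamma n\min\{1,h\}\mathbf 1\{h>1/M\}+2K+1. \tag{9}$$

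**Step 6: Counting messages.** In an epoch with $\rho\ge NT$, all lags stay below $\rho$ and line 6 is never triggered. Since the first scale is at least $2N$, there are at most $\Lambda$ epochs. Hence there are at most $2N\Lambda^2$ demotions and restarts, and $q$ changes only at these events.

In a frame without such an event, (4) gives
$$\mathrm{TV}(p,p^+)\le(1-P)|\pi_I^+-\pi_I|+\sum_{i\text{ demoted}}|p_i^+-p_i|\le\frac{2p_I|z|}\rho+\frac{2p_I|z|}r\le\frac{3p_I|z|}\rho.$$
By line 6, these frames contribute at most $48K\Lambda/\gamma$ per epoch. The total movement of $p$ is therefore at most $48K\Lambda^2/\gamma+2N\Lambda^2$.

Over consecutive frames with the same pair $(a,b)$, the absolute changes of $g$ sum to at most $2V$. The law of the flag thus moves by at most $2(\alpha'+\gamma/h)V$, plus the number of changes of the pair. Apply Lemma 1 three times. With probability at least $1-6/T$, the number of messages is at most
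$$c_1\big(\Lambda^4/\gamma+N\Lambda^2+\alpha'V+\gamma V/h\big) \tag{10}$$
for a universal $c_1$. There are five message types, so three tag bits suffice. If (10) is at most $B$, enforcing the cap adds at most $6$ to the expected regret.

**Step 7: Tuning.** Put $\bar B=B/(4c_1)$, $\gamma=\Lambda^4/\bar B$ and $h=\gamma V/\bar B$. If $NV/B\le\sqrt{NT}$, take
$$\alpha=\alpha'=\min\big\{\tfrac14,\sqrt{N/V},\bar B/V\big\}.$$
Otherwise take $\alpha=\frac14\sqrt{N/T}$ and $\alpha'=0$. Since $B\ge c_0N\Lambda^4$, we have $\gamma\le\frac14$, and (10) is at most $B$.

The terms of (9) without $\gamma$ are $\mathcal O(\Lambda^5\Phi)$. Next, $\gamma V=\mathcal O(\Lambda^4V/B)$. Here $V/B\le\sqrt V$ if $B^2\ge V$, and $V/B\le T/B=\Psi$ otherwise. Finally, $\gamma n\min\{1,h\}=\mathcal O(\Lambda^6\Psi)$. If $B^2\ge c_0\Lambda^4MV$, then $h\le1/M$ and $B^2\ge V$, so $\Psi$ does not appear. This proves Theorem 3. ∎

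### E. Proof of Corollary 1

For $V=T$, we have $\Phi=\Theta(\sqrt{NT})$. Either $145B^2\le T$ and $\Psi=T/B$, or $\Psi\le T/B=\mathcal O(\sqrt T)$. Theorems 1–3 then give the displayed rates.

If $T\ge N^{1+\varepsilon}$, the first rate exceeds $\sqrt{NT}$ by a power of $T$, so $B=\tilde\Omega(N)$ is necessary. Theorem 1 with budget $\max\{B,N\}$ then also forces $B=\tilde\Omega(\sqrt{T/N})$. The second rate gives sufficiency.

For (b), Theorem 1 forces $NV/B=\tilde{\mathcal O}(\sqrt{NV})$, because $\sqrt{NT}$ exceeds $\sqrt{NV}$ by a power of $T$. Theorem 3 with $B=\lceil c_0\Lambda^4\sqrt{MNV}\rceil$ gives sufficiency. ∎
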